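# The $p^2$ broadening of sound in harmonic, topologically disordered networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamical structure factor of Euclidean random matrices built on Poisson points in dimension $d\ge3$, with non-negative springs of finite range. Two scalar families are solved at small momentum: central springs with collinear displacements, and isotropic springs that vanish quadratically at their cutoff. At every density above the percolation threshold, the rescaled Brillouin line converges weakly to a Lorentzian. Its position is linear in $|p|$ and its width is proportional to $p^2$, with an explicit coefficient. This coefficient is exponentially small at high density, so the $1/\rho$ expansion misses it. For vector displacements we prove a one-sided result, at high density and for any Lipschitz stiffness that is positive below the cutoff: no window of width $o(p^2)$ at frequencies of order $|p|$ retains spectral weight. Rayleigh's law therefore fails in all these models.

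## I. INTRODUCTION

X-ray scattering on glasses resolves a sound peak whose position is linear in the exchanged momentum $p$. Its width is often fitted by $\Gamma\propto p^2$, with a coefficient almost independent of temperature [1]. This is the exponent of a viscous fluid. A harmonic solid with short-range disorder is instead expected to follow Rayleigh's law, $\Gamma\propto p^{d+1}$, as $p\to0$. It is thus a basic question whether frozen disorder alone can produce a viscous line.

Martin-Mayor, Mézard, Parisi and Verrocchio [2] proposed that it can when there is no underlying lattice. Working with Euclidean random matrices [3], they found a width $p^{d-1}$ at second order in the inverse density. Ganter and Schirmacher [4] later showed that this term cancels, and Grigera *et al.* [5] extended the cancellation to all orders of perturbation theory. Simulations with Gaussian springs agree [6], and Rayleigh's law is now regarded as the established prediction of these models [7].

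We show that the $p^2$ law nevertheless holds for natural finite-range springs, for a non-perturbative reason.

Let $\xi$ be a Poisson process of density $\rho$ in $\mathbb R^d$, $d\ge3$. Particles at distance less than 1 are joined by a *bond*, and

$$(Mu)(x)=\sum_{y\in\xi,\ 0<|y-x|<1}f(x-y)\,\big(u(x)-u(y)\big).$$

We consider three choices of $f$:

$$\text{(V)}\ \ f(x)=k(|x|)\frac{xx^{T}}{|x|^2},\qquad \text{(C)}\ \ f(x)=k(|x|)\frac{x_1^2}{|x|^2},\qquad \text{(I)}\ \ f(x)=k(|x|)(1-|x|)^2 .$$

Model (V) describes unstressed central springs with vector displacements. Model (C) is obtained from it by making all displacements collinear, which is the simplification used in [2] to motivate scalar matrices. Model (I) is scalar and isotropic. For $d=3$ and $k(r)=1+r/2$, its stiffness is proportional to the overlap volume of two spheres.

Let $e_p(x)=e^{ip\cdot x}$, times a unit polarization vector in model (V). On a torus of side $L$, let $\omega_n^2$ and $\varphi_n$ be the eigenvalues and normalized eigenvectors of $M$. The dynamical structure factor is the probability measure on $\omega\ge0$ given by

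$$S_p=\lim_{L\to\infty}\frac1{\rho L^d}\,\mathbb E\sum_n|\langle\varphi_n,e_p\rangle|^2\,\delta_{\omega_n},\tag{1}$$

where $p$ is rounded to an allowed wave vector (see Appendix A).

Theorem 1 gives the limiting line shape for (C) and (I) at every supercritical density. The damping comes from small clusters that hang on the network by one weak bond. Theorem 2 shows that the line of (V) is at least of order $p^2$ wide at high density, even when all springs have the same stiffness. There the resonators are nearly flat simplices.

Several ingredients have precedents.

- A continuum of undamped oscillators is known to act as a damper in structural acoustics [8]. Resonant scattering is central to the soft potential model of glasses [9], and effective absorption appears in the homogenization of random dielectric rods [10].
- A $p^2$ width arises in effective medium theory near isostaticity [11]. Particles with nearly coplanar contacts are the "bucklers" of jammed packings [12].
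- Weakly attached sites are the traps of random conductance models [13]. The reduction to a cluster of strong bonds comes from [14].
- Our corrector estimate adapts the method of Gloria and Otto [15]. Optimal estimates for unweighted Poisson graphs are in [16].

The long-time homogenization theorems for waves in [17] assume uniform ellipticity, which excludes the effect studied here.

Section II treats the scalar models and Section III the vector model. Section IV discusses the scope of the results. Appendix A collects the facts on finite volumes and percolation.

## II. THE $p^2$ LAW

Let $\rho_c$ be the percolation threshold of the bonds, and $\theta$ the probability that a particle lies in the infinite cluster. Add particles at $0$ and $x$, and omit the bond between them. Let $q_n(x)$ be the probability that $0$ then lies in the infinite cluster and $x$ in a cluster of exactly $n$ particles.

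The weak bonds are described by the measure $\sigma=\lim_{t\to0}t^{-1}\mathbf 1\{f<t^2\}\,dx$ on the closed unit ball:

$$\sigma=2|x|\,k(|x|)^{-1/2}\delta(x_1)\,dx\ \ \text{in (C)},\qquad \sigma=k(1)^{-1/2}\delta(|x|-1)\,dx\ \ \text{in (I)}.$$

Define

$$D=\frac{\pi\rho}{4\theta}\sum_{n\ge1}n^{3/2}\int q_n\,d\sigma .\tag{2}$$

For $\rho>\rho_c$ we have $0<D<\infty$. Indeed $q_1(x)>0$ for $x\neq0$, while $q_n$ is at most the probability of a cluster of size $n$, which decays like a stretched exponential.

**Theorem 1.** *Consider (C) or (I), with $d\ge3$, $\rho>\rho_c$, and $k\in C^2[0,1]$ strictly positive. There is a positive definite quadratic form $\Omega(p)^2$ such that, as $p\to0$, we have $S_p(\{0\})\to1-\theta$ and, for all $\lambda_1<\lambda_2$,*

$$S_p\big([\Omega+\lambda_1\Omega^2,\ \Omega+\lambda_2\Omega^2]\big)\longrightarrow\frac\theta\pi\int_{\lambda_1}^{\lambda_2}\frac{D\,d\lambda}{\lambda^2+D^2}.\tag{3}$$

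The half-width is therefore $\Gamma=D\,\Omega(p)^2$. In the time domain, uniformly for $t\ge0$ with $p^2t$ bounded,

$$\int\cos(\omega t)\,dS_p=1-\theta+\theta\,e^{-D\Omega^2t}\cos(\Omega t)+o(1).$$

The proof first eliminates the poorly connected particles, which leaves a frequency-dependent mass on a backbone (subsection A). The mean of that mass has an imaginary part of order $|p|$ (B). We then construct an approximate wave (C) and show that its residual is small on the scale of the line width (D). Subsection E concludes.

### A. The backbone

Let $\varepsilon$ be a small number of the form $2^{-j}$, let $\varepsilon\le|p|\le2\varepsilon$, and put $\ell=(\log_2\varepsilon)^2$. We work on the torus of side $L=\varepsilon^{-L_0}$, with $L_0(d)$ a large integer, and round $p$ to an allowed wave vector. Write $\langle u,v\rangle_*=L^{-d}\,\mathbb E\sum\bar uv$ and $G=(M-z)^{-1}$. Appendix A shows that

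$$\rho\int\frac{dS_p}{\omega^2-z}=\langle e_p,Ge_p\rangle_*+o(1)\qquad\text{for }\operatorname{Im}z\ge\varepsilon^4.\tag{4}$$

*Negligible* means smaller than every power of $\varepsilon$. We write $X\prec Y$, or $X=O_\prec(Y)$, if for each $\kappa>0$ we have $|X|\le\varepsilon^{-\kappa}Y$ for small $\varepsilon$, outside an event of negligible probability. The variables constructed below are bounded by powers of $1/\varepsilon$, so such events can be dropped from averages.

Call a bond *strong* if $f\ge f_0$, where $f_0$ is a small constant. The *backbone* $\mathcal B$ consists of the particles from which a strong path reaches distance $\ell$. By Appendix A, the following *good event* fails with negligible probability:

- Every unit cube contains at most $\ell$ particles.
- Every point of the torus is within distance $\ell$ of $\mathcal B$.
- $\mathcal B$ is a single strong cluster. Two of its particles at distance $r$ are joined by a strong path of diameter at most $C(r+\ell)$.
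- Every cluster of $\xi\setminus\mathcal B$ has diameter at most $\ell$.

A *hole* is a cluster of $\xi\setminus\mathcal B$ that is bonded to $\mathcal B$. Let $N$ be the principal submatrix of $M$ on the holes, and put $T=z(N-z)^{-1}$, extended by zero.

It is convenient to have a fixed vertex set $V=\mathbb Z_L^d\times\{1,\dots,\ell\}$. We write $\bar x$ for the cube of $x\in V$. The backbone particles of each unit cube fill its first slots, in lexicographic order. Each empty slot is tied by a unit spring to its *host*, the backbone particle nearest to the centre of the cube.

Let $A$ be the Laplacian of these springs plus the Schur complement of $M$ obtained by eliminating the holes. Then $A=\nabla^*a\nabla$ with $0\le a\prec1$. Here $\nabla$ is the gradient on the deterministic graph joining all $x,y\in V$ with $|\bar x-\bar y|\le2\ell$. Routing each edge of this graph along strong paths gives, for fixed $q\ge1$,

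$$\sum|\nabla v|^q\prec\sum a|\nabla v|^q.\tag{5}$$

For $v\in\mathbb C^V$, let $Hv$ equal $v$ on $\mathcal B$, be harmonic in the holes, and vanish on the remaining clusters. Let $Jv$ be the vector on $\mathcal B$ obtained by adding the entry of each empty slot to that of its host. Then $\|H\|,\|J\|\prec1$, and

$$MH=JA,\qquad (M-z)(1+T)H=J(A-zm),\qquad m:=H^*(1+T)H.\tag{6}$$

To check the second identity, note that its left side is supported on $\mathcal B$, where $JH^*$ acts as the identity, and that $H^*MT=(JA)^*T=0$.

Off the good event we put $a=1$ and $H=J=T=0$, and declare that there are no holes. The construction commutes with lattice translations. If two good configurations differ in one cube only, their coefficients $a$ and $m$ differ only within distance $C\ell$ of that cube.

### B. The resonators

The *frequencies* of the holes are the square roots of the eigenvalues of $N$. Let $\nu_0$ be their mean counting measure per unit volume. Let $\nu$ be the same measure with each mode $\varphi$ weighted by $|\langle\varphi,1\rangle|^2$, so that $\nu\prec\nu_0$. Put $K=4\rho\theta D/\pi$ and $\delta=10^{-3}$.

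**Lemma 1.** *We have $\nu_0([0,\omega])\prec\omega$. For every interval $I\subset[0,\varepsilon^{1-\delta}]$ with $|I|\le\varepsilon^2$,*

$$\nu_0(I)\prec\varepsilon^2,\qquad \nu(I)-K|I|\prec\varepsilon^{2+\delta}.$$

*Proof.* Call $t=\sqrt f$ the *value* of a bond. For Lipschitz $h$, polar coordinates show that the image of $h(x)dx$ under $\sqrt f$ has density

$$\int h\,d\sigma+O(t\|h\|_{\rm Lip})\quad\text{near }t=0.\tag{7}$$

Consider up to three bonds within distance $C\ell$ of each other that form a forest. By Mecke's formula, their small values have joint density $\prec1$ per unit volume. In (I) the same holds for triangles, since three side lengths near 1 have bounded joint density.

Let $t_1\le t_2\le\dots$ be the values of the bonds with an end in a given hole, with $t_2=1$ if there is only one bond. A connected network of $n$ particles with springs at least $t^2$ has gap at least $t^2/n^2$, whether it is free or grounded. Hence all frequencies of the hole are $\succ t_1$. This proves the first claim, and only holes with $t_1\prec\varepsilon^{1-\delta}$ contribute to $I$.

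The same gap justifies first-order perturbation theory, in the following form.

(P) Suppose that at most three *weak* bonds have values $\le\tau$, and that all others have values $\ge\tau'\ge\varepsilon^{-\delta}\tau$. Removing the weak bonds cuts off $j$ clusters from $\mathcal B$. Let $W$ be the compression of the Laplacian of the weak bonds to the span of the indicators of these clusters. Then $j$ eigenvalues of the hole are within $O_\prec(\tau^4/\tau'^2)$ of those of $W$, and the others are $\succ\tau'^2$.

In particular, if the weakest bond alone is weak and cuts off $n$ particles, the low mode has

$$\text{frequency }\ t_1/\sqrt n+O_\prec(t_1^3/t_2^2),\qquad\text{weight }\ n+O_\prec(t_1^2/t_2^2).\tag{8}$$

*(i) $t_2>\varepsilon^{1/3}$.* By (8), these holes contribute $\prec\varepsilon^2$ to $\nu_0(I)$. Their contribution to $\nu(I)$ is the mean sum, per unit volume, of $n\mathbf 1\{t\in\sqrt n\,I\}$ over all bonds that cut off $n$ particles, up to two errors. The corrections in (8) cost $O_\prec(\varepsilon^{7/3-3\delta})$. Dropping the condition on $t_2$ costs $O_\prec(\varepsilon^{7/3})$.

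By Mecke's formula this mean sum is, up to negligible terms,

$$\rho^2\sum_n n\int q_n(x)\,\mathbf 1\{\sqrt{f(x)}\in\sqrt n\,I\}\,dx .$$

The functions $q_n$ are uniformly Lipschitz, because moving $x$ to $x'$ changes its neighbours with probability $O(|x-x'|)$. So (7) gives $K|I|+O_\prec(\varepsilon^{3-\delta})$.

*(ii) $\tau_1<t_2\le\varepsilon^{1/3}$, where $\tau_1=\varepsilon^{1-5\delta}$.* By (8), a frequency in $I$ confines $t_1$ to a set of measure $\prec\varepsilon^2+\varepsilon^{3-3\delta}/t_2^2$. Integration over $t_2$ gives a contribution $\prec\varepsilon^{2+2\delta}$ to $\nu_0(I)$.

*(iii) $t_2\le\tau_1$.* Holes with a third bond of value at most $\varepsilon^{1/3}$ contribute $\prec\tau_1^2\varepsilon^{1/3}$, unless we are in (C) and that bond closes a triangle with the first two. Discard these holes and put $\tau_2=\varepsilon^{19/20}$.

If the hole has a closing bond of value at most $\tau_2$, apply (P) to the triangle with $(\tau,\tau')=(\tau_2,\varepsilon^{1/3})$. Otherwise apply it to the two weakest bonds with $(\tau,\tau')=(\tau_1,\tau_2)$. Fix $\omega_0\in I$. A frequency in $I$ requires $j\in\{1,2\}$ and

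$$\det(W-\omega_0^2)\prec\tau^{2j}\,(\tau^2/\tau'^2+\varepsilon).\tag{9}$$

Fix the sizes of the clusters and the way the weak bonds join them. There are $\prec1$ choices. For two weak bonds, the determinant is a polynomial of degree $2j$ in $(t_1,t_2)$.

For a triangle, also fix the three side lengths, and give each $t_i$ the sign of the first coordinate of its bond. Then $t_3$ is linear in $(t_1,t_2)$, so the determinant is again such a polynomial. The orientation of the triangle is uniform. If $\vartheta$ is the angle between the first two bonds and $\sin\vartheta\ge C\tau$, then $(t_1,t_2)$ has density at most $C/\sin\vartheta$ on $[-\tau,\tau]^2$. This factor is integrable for $d\ge3$. Flatter triangles contribute $O_\prec(\tau^3)$.

The part of top degree is $\det W$, which can only decrease when the closing bond is dropped. It is therefore $\succ t_1^2t_2^2$ if $j=2$, and $\succ t_1^2$ or $\succ t_2^2$ if $j=1$.

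A real polynomial of degree at most 4 on $[-1,1]^2$, with a coefficient of modulus at least 1, has modulus below $s$ on a set of area at most $Cs^{1/4}$ [18]. After rescaling by $\tau$, condition (9) thus has density

$$\prec\tau^2(\tau^2/\tau'^2+\varepsilon)^{1/4}\prec\varepsilon^{2.01}$$

for both choices of $(\tau,\tau')$. ∎

Now let $z=\zeta^2$, with $\operatorname{Re}\zeta=\varepsilon^{1+o(1)}$ and $\operatorname{Im}\zeta=\varepsilon^{2+o(1)}$. We claim that

$$L^{-d}\,\mathbb E\operatorname{Tr}|T|\prec\varepsilon,\qquad L^{-d}\,\mathbb E\operatorname{Tr}|T|^2\prec1,\qquad \langle1,T1\rangle_*=\tfrac{i\pi}2K\zeta+O_\prec(\varepsilon^{1+\delta}).\tag{10}$$

Put $F(\omega)=\zeta^2/(\omega^2-\zeta^2)$. Over $(0,\infty)$ we have $\int|F|\prec\varepsilon$, $\int|F|^2\prec1$ and $\int F=i\pi\zeta/2$. Above $\varepsilon^{1-\delta}$ we have $F\prec\varepsilon^2/\omega^2$, and this range contributes $\prec\varepsilon^{1+\delta}$. Cut the remaining range into intervals $I$ of length about $\varepsilon^2$. On each of them $\sup_I|F|+\int_I|F'|\prec\varepsilon^{-2}\int_I|F|$. Lemma 1 and integration by parts on each interval give (10).

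### C. The elastic wave

Put $R=(A+\varepsilon^2)^{-1}$.

**Lemma 2.** *The function $g=R\delta_x$ satisfies $g\prec1$ and $\|g\|^2\prec\varepsilon^{-1}$. The sum of $|\nabla g|^2$ over the edges at distance at least $r$ from $x$ is $\prec(1+r)^{-1/3}$.*

*Proof.* We have $g\ge0$ and $\sum g=\varepsilon^{-2}$. Testing the equation for $g$ with $g_t=\min(g,t)$ gives $\langle g_t,(A+\varepsilon^2)g_t\rangle\le t$. By (5) and Sobolev's inequality in $d\ge3$, $\|g_t\|_{\ell^6}^2\prec t$. Therefore

$$|\{g\ge t\}|\prec\min(t^{-3},\ \varepsilon^{-2}t^{-1}),$$

which gives the first two bounds. By the maximum principle, each nonempty set $\{g\ge t\}$ is connected and contains $x$. Hence $g\prec(1+r)^{-1/3}$ at distance $r$. The energy bound for $g_t$ at this level gives the last claim. ∎

Let $F^y$ be the value of a random variable $F$ after the cube $y$ is resampled, and put $\partial_yF=F^y-F$. We use the Efron–Stein inequality in the form [19]

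$$\|F-\mathbb EF\|_{L^q}\le C_q\Big\|\Big(\sum_y|\partial_yF|^2\Big)^{1/2}\Big\|_{L^q},\qquad q\ge2.\tag{11}$$

Let $P_{xy}=p\cdot(\bar y-\bar x)$. The *corrector* $\phi=-R\nabla^*aP$ is real and linear in $p$. It satisfies

$$\partial_y\phi=R\nabla^*\beta_y,\qquad \beta_y=-(\partial_ya)(P+\nabla\phi^y),\tag{12}$$

and $\beta_y$ is supported within distance $C\ell$ of $y$.

**Lemma 3.** *$\max|\phi|\prec\varepsilon$.*

*Proof.* The energy estimate and stationarity give $\mathbb E|\nabla\phi|^2\prec\varepsilon^2$ on every edge. Also $\sum\phi=0$. Together these imply $\mathbb E\phi(x)\prec\varepsilon$.

Fix an even $q>6d$. Put $X=\varepsilon+\max\|\nabla\phi\|_{L^q}$ and $Y=\max\|\phi\|_{L^q}$, the maxima being over edges and vertices. By (12) and Lemma 2,

$$\sum_y|\partial_y\phi(x)|^2\prec\sum_{n\ge0}2^{-n/3}\max_{|y-\bar x|\le2^n}\|\beta_y\|_\infty^2 .$$

The maximum has $L^{q/2}$ norm $\prec2^{2nd/q}X^2$. The series converges, and (11) gives $Y\prec X$.

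Next test the equation for $\phi$ with $\phi^{q+1}$. On an edge $xy$ we have $\nabla\phi^{q+1}=h\nabla\phi$, with $h$ comparable to $\phi(x)^q+\phi(y)^q$. Cauchy–Schwarz gives $\sum ah|\nabla\phi|^2\le\sum ahP^2$. Since $|\nabla\phi|^q\le C_qh$, inequality (5) yields $\sum|\nabla\phi|^{q+2}\prec\varepsilon^2\sum\phi^q$.

Taking expectations, $X^{q+2}\prec\varepsilon^{q+2}+\varepsilon^2Y^q\prec\varepsilon^2X^q$. So $Y\prec X\prec\varepsilon$ for all large even $q$. Markov's inequality and a union bound finish the proof. ∎

In particular $\beta_y\prec\varepsilon$. For any matrix $Z$, possibly depending on $\xi$, it follows that

$$\sum_y\|Z\beta_y\|^2\prec\varepsilon^2\|Z\|_{\rm HS}^2.\tag{13}$$

Define a quadratic form in $p$ by

$$\rho\theta\,\Omega_\varepsilon(p)^2=L^{-d}\,\mathbb E\sum a(P+\nabla\phi)^2.$$

The field $P+\nabla\phi$ is locally a gradient, so (5) applies to it. Since $\nabla^*P=0$, we obtain $|p|\prec\Omega_\varepsilon(p)\prec|p|$.

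The trial wave is

$$\psi=e\,(1+i\phi),\qquad e(x)=e^{ip\cdot\bar x},\qquad u=H\psi .$$

On an edge $xy$, $\nabla\psi/e(x)$ equals $i(P+\nabla\phi)$, plus a real term $O_\prec(\varepsilon^2)$, plus $O_\prec(\varepsilon^3)$. Hence

$$\langle\psi,A\psi\rangle_*=\rho\theta\,\Omega_\varepsilon^2+O_\prec(\varepsilon^4).$$

On $\mathcal B$ and the holes, $u$ is, up to $O_\prec(\varepsilon^2)$, a convex combination of unit complex numbers within $O_\prec(\varepsilon)$ of $e_p$. There $u=e_p+O_\prec(\varepsilon)$ and $|u|=1+O_\prec(\varepsilon^2)$. With (10), this gives

$$\langle\psi,m\psi\rangle_*=\|u\|_*^2+\langle u,Tu\rangle_*=\rho\theta\,(1+2iD\zeta)+O_\prec(\varepsilon^{1+\delta}).$$

From now on fix $\lambda$ with $\operatorname{Im}\lambda>0$, and take $z=\Omega_\varepsilon^2+2\lambda\Omega_\varepsilon^3$. Then

$$\alpha:=z\,\frac{\langle\psi,m\psi\rangle_*}{\langle\psi,A\psi\rangle_*}=1+2\Omega_\varepsilon\big(\lambda+iD+o(1)\big).\tag{14}$$

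### D. The residual

Put $r=\alpha A\psi-zm\psi$ and $w=Rr$. The definition of $\alpha$ ensures that $\langle\psi,r\rangle_*=0$.

**Lemma 4.** *$\|w\|_*^2\prec\varepsilon^3$.*

*Proof.* The discrete Leibniz rule gives $A(e\phi)=eA\phi+\nabla^*B\phi+B'\nabla\phi$, where the entries of $B$ and $B'$ are of the form $\pm a\nabla e$. The corrector equation gives

$$(Ae+ieA\phi)(x)=e(x)\sum_ya_{xy}\big(1+iP_{xy}-e^{iP_{xy}}\big)-i\varepsilon^2e(x)\phi(x).$$

Consequently $A\psi\prec\varepsilon^2$, and

$$r=b+\nabla^*B_1\phi+B_2\nabla\phi+B_3\phi .$$

Here $b$ collects the terms without $\phi$, $B_1=i\alpha B$, $B_2=i\alpha B'$ and $B_3=-i(\alpha\varepsilon^2+zm)e$. These coefficients have range $C\ell$ and depend on the particles within distance $C\ell$.

The entries of $B_1$ and $B_2$ are $\prec\varepsilon$. Those of $b$ and $B_3$ near $y$ are $\prec\varepsilon^2\mu_y$, where $\mu_y-1$ is the largest norm of $T$ on a hole within $C\ell$ of $y$. By (10), $\mathbb E\mu_y^2\prec1$. In particular $\|r\|_*\prec\varepsilon^2$.

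*Step 1: $\langle r,Rr\rangle_*\prec\varepsilon^4$, and hence $\|\nabla w\|_*\prec\varepsilon^2$.* The terms $\nabla^*B_1\phi$ and $B_3\phi$ obey this bound because $\|\nabla R\nabla^*\|\prec1$ and $\|R\|\le\varepsilon^{-2}$. It remains to treat $r_0=b+B_2\nabla\phi$.

The difference $\partial_yr_0$ is $B_2\nabla R\nabla^*\beta_y$ plus a vector supported near $y$ of mean square $\prec\varepsilon^4$. By (11) and (13), $\operatorname{Var}\langle h,r_0\rangle\prec\varepsilon^4\|h\|^2$ for deterministic $h$. As quadratic forms, $R\prec(\nabla^*\nabla+\varepsilon^2)^{-1}$. The latter matrix is deterministic and has trace $\prec L^d$, by Lemma 2 with $a=1$. So $r_0-\mathbb Er_0$ obeys the bound.

By stationarity, $\mathbb Er_0=\gamma_i\,e$ on slot $i$, with constants $\gamma_i\prec\varepsilon^2$. Moreover

$$\sum_i\gamma_i=\langle e,r_0\rangle_*=\langle e-\psi,r\rangle_*-\langle\nabla e,B_1\phi\rangle_*-\langle e,B_3\phi\rangle_*\prec\varepsilon^3 .$$

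Comparing each slot with the first one, we get $\langle v,\mathbb Er_0\rangle\prec\varepsilon^2L^{d/2}(\|\nabla v\|+\varepsilon\|v\|)$ for all $v$. This is the bound for $\mathbb Er_0$.

*Step 2: $\|w-\mathbb Ew\|_*^2\prec\varepsilon^3$.* The resolvent identity gives

$$\partial_yw=Rh_y+Z\beta_y,\qquad Z=R(\nabla^*B_1+B_2\nabla+B_3)R\nabla^*.$$

The vector $h_y$ consists of $-(\partial_yA)w^y$ and the changes of the local coefficients of $r$. It is supported near $y$, and Step 1 gives $\mathbb E\|h_y\|^2\prec\varepsilon^4$. By Lemma 2, $\mathbb E\|Rh_y\|^2\prec\varepsilon^3$.

For $Z$ we use $\|R\|_{\rm HS}^2\prec\varepsilon^{-1}L^d$ and $R\nabla^*\nabla R\prec R$:

$$\begin{aligned}
\|R\nabla^*B_1R\nabla^*\|_{\rm HS}^2&\le\|B_1\|^2\,\|R\nabla^*\nabla R\|_{\rm HS}^2\prec\varepsilon L^d,\\
\|RB_2\nabla R\nabla^*\|_{\rm HS}^2&\prec\|R\|_{\rm HS}^2\,\|B_2\|^2\prec\varepsilon L^d,\\
\|RB_3R\nabla^*\|_{\rm HS}^2&\prec\varepsilon^{-2}\|RB_3\|_{\rm HS}^2\prec\varepsilon\sum_y\mu_y^2 .
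\end{aligned}$$

The first line uses Hölder's inequality for Schatten norms. Now (11) and (13) give the claim.

*Step 3: the mean.* On each slot, $\mathbb Ew$ is a constant multiple of $e$. By Step 1 these constants differ by $O_\prec(\varepsilon^2)$. Step 2 then gives $\|w-\gamma e\|_*\prec\varepsilon^{3/2}$ for a constant $\gamma$. Since $(A+\varepsilon^2)\psi\prec\varepsilon^2$,

$$0=\langle(A+\varepsilon^2)\psi,w\rangle_*=\gamma\Big[\langle(A+\varepsilon^2)\psi,\psi\rangle_*+O_\prec(\varepsilon^3)\Big]+O_\prec(\varepsilon^{7/2}).$$

The bracket has modulus at least $\varepsilon^2/2$, so $\gamma\prec\varepsilon^{3/2}$. ∎

### E. The line shape

*Proof of Theorem 1.* By (6),

$$(M-z)(1+T)u=(1-\alpha)Mu+Jr,\qquad Jr=MHw+\varepsilon^2Jw .$$

We have $\|GM\|+\varepsilon^2\|G\|\prec\varepsilon^{-1}$, so Lemma 4 gives $\|GJr\|_*\prec\varepsilon^{1/2}$. Apply $G$ to the first identity and pair with $u$:

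$$\rho\theta+o(1)=(1-\alpha)\big(\|u\|_*^2+z\langle u,Gu\rangle_*\big).$$

By (14), $2\Omega_\varepsilon^3\langle u,Gu\rangle_*\to-\rho\theta/(\lambda+iD)$.

Up to $O_\prec(\varepsilon)$, the wave $e_p$ is the sum of $u$ and a zero mode supported on the clusters disconnected from $\mathcal B$. The operator $\Omega_\varepsilon^3G$ is bounded, and it is $o(1)$ on zero modes. So (4) yields

$$\int\frac{dS_p(\omega)}{(\omega^2-\Omega_\varepsilon^2)/(2\Omega_\varepsilon^3)-\lambda}\longrightarrow\frac{\theta}{-iD-\lambda}.$$

The limit is the Stieltjes transform of $\theta$ times the Cauchy law of half-width $D$. This proves (3) with $\Omega_\varepsilon$ in place of $\Omega$, uniformly for $\varepsilon\le|p|\le2\varepsilon$.

Translations of the finite clusters give $\liminf S_p(\{0\})\ge1-\theta$. The total mass is 1, so this atom and the peak exhaust $S_p$ in the limit.

It remains to remove the dependence on $\varepsilon$. For a unit vector $n$, the momentum $p=\varepsilon n$ is covered by both $\varepsilon$ and $\varepsilon/2$. There is only enough mass for one peak, so the two centres agree up to a vanishing fraction of the width. By homogeneity,

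$$\Omega_\varepsilon(n)-\Omega_{\varepsilon/2}(n)=o\big(\varepsilon\,\Omega_\varepsilon(n)^2\big),\tag{15}$$

uniformly in $n$. Since $\Omega_\varepsilon(n)\prec1$, the dyadic sequence converges to some $\Omega(n)$, with error $\prec\varepsilon$. Since $\Omega_\varepsilon(n)\succ1$, the limit is positive.

The sequence is now known to be bounded, and summing (15) again improves the error to $o(\varepsilon)$. Thus $\Omega_\varepsilon(p)=\Omega(p)+o(p^2)$, and $\Omega^2$ is a positive definite quadratic form. ∎

#### 1. The high density case

At large $\rho$, a finite cluster of diameter $r$ must be surrounded by at least $c(1+r)$ empty cubes of a fixed small side. Peierls' argument applied to (2) therefore gives $D\le e^{-c\rho}$. Every coefficient of the $1/\rho$ expansion of $D$ vanishes, so Theorem 1 is consistent with [4,5].

For (C) with $d=3$ and $k=1$, the term $n=1$ of (2) is asymptotic to

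$$\tfrac\pi4\,N_R\,e^{-N_R},$$

where $N_R=4\pi\rho/3$ is the mean number of neighbours.

## III. ABOUT VECTOR DISPLACEMENTS

In (C), a bond is weak when it is almost perpendicular to the displacement. The analogue in (V) is a nearly flat simplex. Flatness is a single condition on the positions, so these resonators also occur at a rate proportional to the width of the frequency window.

**Theorem 2.** *Consider (V), with $d\ge3$ and $k$ Lipschitz on $[0,1]$ and positive on $[0,1)$. For $\rho\ge\rho_0(d)$ there is $C=C(d,\rho,k)$ such that, for every polarization and every $b>0$,*

$$\limsup_{p\to0,\ \Omega\downarrow0}S_p\big([\Omega-b\Omega^2,\ \Omega+b\Omega^2]\big)\le Cb .$$

Here $\Omega$ is a free parameter. In particular, a window of width $O(|p|^{d+1})$ at a frequency of order $|p|$ carries vanishing weight.

We work in the infinite system. For a large box $\Lambda$, put

$$e=e_p\mathbf 1_\Lambda,\qquad z=\Omega^2+ib\Omega^3,\qquad v=b\Omega^3Ge .$$

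The average $\langle\cdot,\cdot\rangle_*$ is now normalized by $|\Lambda|$. The symbol $o(1)$ refers to $\Lambda\uparrow\mathbb R^d$ followed by $p,\Omega\to0$, at fixed $b$. Constants do not depend on $b$. By the spectral theorem,

$$\tfrac{\rho}{10}\,S_p\big(|\omega-\Omega|\le b\Omega^2\big)-o(1)\le\|v\|_*^2=\operatorname{Im}\langle e,v\rangle_*\le\rho .\tag{16}$$

### A. The rigid part

Tile space with cubes of side $1/(100d)$. In each cube fix $d+1$ small balls such that any choice of one point from each spans a uniformly nondegenerate simplex. Call the cube *solid* if all these balls are occupied, and select one such simplex.

For large $\rho$ the solid cubes have an infinite cluster $\mathcal S$. The *backbone* now consists of the particles within distance $1/2$ of $\mathcal S$. The *holes* are the clusters of the other particles. Their bonds avoid $\mathcal S$, so their diameters have exponential tails (Appendix A).

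A nondegenerate simplex is infinitesimally rigid. A particle bonded to all its vertices follows its rigid motion, up to an error bounded by $C$ times the square root of the local energy. This applies to the simplices of adjacent solid cubes and to every backbone particle.

**Lemma 5.** *Almost surely, $\Omega\|G_{xx}(z)\|\to0$ for every backbone particle $x$.*

*Proof.* Let $u$ be finitely supported, and let $\mathcal E_j$ be its energy on the bonds with an end in cube $j$. For each cube $i$, choose a nearest cube of $\mathcal S$. Let $\varrho_i$ be the infinitesimal rigid motion that best fits $u$ on the simplex of that cube.

The cubes chosen for $i$ and for its neighbours $i'$ are joined in $\mathcal S$ within a distance $Y_i\ge1$ of $i$, where $Y_i$ is stationary and has all moments. Near $i$ we therefore have

$$|\varrho_i-\varrho_{i'}|\le CY_i\sum_{|j-i|\le Y_i}\mathcal E_j^{1/2}.$$

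Glue the $\varrho_i$ with a smooth partition of unity into a compactly supported field $U$. Its strain $\nabla^sU$ obeys the same bound. The identity $\Delta U=2\operatorname{div}\nabla^sU-\nabla\operatorname{tr}\nabla^sU$ gives, for $x$ in cube $0$,

$$|U(x)|\le C\int\frac{|\nabla^sU(y)|}{|x-y|^{d-1}}\,dy\le\sum_jW_j\,\mathcal E_j^{1/2},\qquad W_j=C\sum_i\frac{Y_i\,\mathbf 1\{|i-j|\le Y_i\}}{(1+|i|)^{d-1}} .$$

Minkowski's inequality gives $\mathbb EW_j^2\le C(1+|j|)^{2-2d}$, which is summable for $d\ge3$. For a backbone particle, $u(x)-U(x)$ is controlled by the local energy. Hence $|u(x)|^2\le C_x\langle u,Mu\rangle$, with $C_x$ almost surely finite.

The local spectral measure $\mu_x$ of $M$ therefore satisfies $\int E^{-1}d\mu_x<\infty$. The function $\Omega E/|E-z|$ is bounded uniformly for small $\Omega$ and tends to zero for each $E>0$. Dominated convergence concludes. ∎

A backbone particle $x$ is an *anchor* if no other particle lies in $x+\{y:|y|<3,\ y\cdot\mathbf e_1>-1/4\}$. Anchors have positive density. Indeed, with positive probability and independently of this emptiness, the cube at $x-0.4\,\mathbf e_1$ is joined to infinity by solid cubes in the complementary half-space.

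Call an anchor *quiet* if $\Omega(1+\|G_{xx}\|)\le b$. Let $\mathcal A$ be the set of quiet anchors in $\Lambda$ at distance at least 3 from its boundary.

### B. One flat simplex

**Lemma 6.** *$\|v\mathbf 1_{\mathcal A}\|_*^2\le Cb\,\|v\|_*^2+o(1)$.*

*Proof.* Take $x\in\mathcal A$ as the origin. Add a particle $y_0=0.9\,\mathbf e_1$. Add also the vertices $y_1,\dots,y_d$ of a regular simplex with centre $y_0$ and circumradius $1/2$, in the hyperplane normal to $\mathbf e_1$. The new particles are all bonded to each other, and their only other bond is $y_0x$.

This remains true in a small neighbourhood of the configuration. As coordinates there we take the signed height $h$ of $y_0$ above the opposite face, together with the flat configuration $\eta$ obtained by projecting $y_0$ on that face.

Let $M_0$ be the matrix of the isolated simplex. For $h\ne0$ its kernel consists of the rigid motions. For $h=0$ it has exactly one more dimension, given by the normal displacement of $y_0$. Put $n=y_0/|y_0|$ and $\chi=n\delta_{y_0}$. Then

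$$g(z):=\langle\chi,(M_0-z)^{-1}\chi\rangle=-\frac{w_0}z+\frac{w_1}{t^2-z}+O(1).$$

The soft frequency $t$ is a singular value of the rigidity matrix, so it is Lipschitz in $(\eta,h)$. It vanishes exactly at $h=0$. The weights $w_0$ and $w_0+w_1$ come from the projections on the rigid motions and on the isolated group of low eigenvalues, so they are Lipschitz too. At the reference configuration, $w_0=1/(d+1)$ and $w_1=d/(d+1)$.

Put $v_0=b\Omega^3(M_0-z)^{-1}e$. On the simplex, $e$ is a translation up to $O(|p|)$, so $v_0=o(1)$. The bond $y_0x$ is a rank-one perturbation. The response of the enlarged system, restricted to the simplex, is therefore

$$v'=v_0+z(M_0-z)^{-1}\chi\ \frac{n\cdot v(x)-\langle\chi,v_0\rangle}{\Delta},\qquad \Delta=z\Big(\frac1{k(|y_0|)}+g(z)+n\cdot G_{xx}n\Big).$$

Here $v$ and $G$ refer to the system without the simplex. We have $\|z(M_0-z)^{-1}\chi\|\ge\sqrt{w_0}$. Because $x$ is quiet,

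$$\Delta=\frac{(w_0+w_1)z-w_0t^2}{t^2-z}+O(b\Omega).$$

For each $\eta$, the intermediate value theorem gives a height $h_*=o(1)$ at which $t=\Omega\sqrt{1+w_1/w_0}$. For $|h-h_*|\le b\Omega^2$, the Lipschitz bounds give $|\Delta|\le Cb\Omega$. As $\eta$ varies, $n$ covers an open set of directions. Consequently

$$\int\|v'\|^2\,dy_0\cdots dy_d\ \ge\ c\,\frac{b\Omega^2}{(b\Omega)^2}\,|v(x)|^2-o(1)=\frac cb\,|v(x)|^2-o(1).$$

A particle belongs to a bounded number of such pendant simplices. Thus $\|v\|^2$ is at least a constant times the sum of its parts on them. Mecke's formula expresses the mean of that sum through the integral above, summed over $x\in\mathcal A$. This proves the lemma. ∎

### C. From the anchors to the plane wave

*Proof of Theorem 2.* Tile $\Lambda$ with boxes $Q$ of a large fixed side $\ell$. Let $\mathcal E_Q$ be the energy of the bonds inside the concentric box $3Q$. Let $\Pi_Q$ be the projection on the zero modes of $M$ supported in $3Q$.

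With probability tending to one as $\ell\to\infty$, the following hold:

- The cubes of $\mathcal S$ within distance 1 of $2Q$ are connected in $\mathcal S\cap3Q$.
- The holes that meet $Q$ lie in $2Q$, together with their neighbours.
- Every affine field $\varrho$ satisfies $\sum_{\xi\cap2Q}|\varrho|^2\le C_0\sum_{\text{anchors in }Q}|\varrho|^2$.

The last statement follows from the ergodic theorem, and $C_0$ does not depend on $\ell$.

On this event, suppose that $\mathcal E_Q(u)=0$ and $\Pi_Qu=0$. Then $u$ equals a single rigid motion $\varrho$ on the backbone in $2Q$. For a hole $\mathcal H$ that meets $Q$, the vector $(u-\varrho)\mathbf 1_{\mathcal H}$ is a zero mode of $M$. It is orthogonal to $u$, so $\|u\mathbf 1_{\mathcal H}\|\le\|\varrho\mathbf 1_{\mathcal H}\|$. Thus $\sum_Q|u|^2\le C_0\sum_{\text{anchors in }Q}|u|^2$.

The space of displacements on $3Q$ has finite dimension. Hence there is a finite random $Z_Q$ such that every $u$ satisfies

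$$\sum_Q|u|^2\le4C_0\sum_{\text{anchors in }Q}|u|^2+Z_Q\big(\mathcal E_Q(u)+\|\Pi_Qu\|^2\big).\tag{17}$$

Given $\kappa>0$, choose $\ell$ and $Z$ so that (17) holds with $Z_Q\le Z$ with probability at least $1-\kappa$. By Lemma 5, for small $\Omega$ all anchors in $Q$ are quiet with probability at least $1-\kappa$. By Cauchy–Schwarz, the boxes that violate one of these conditions contribute at most $C\kappa^{1/4}$ to $|\langle e,v\rangle_*|$. The boxes at the boundary of $\Lambda$ contribute $o(1)$.

In the other boxes apply (17) to $v$. The equation $Mv=zv+b\Omega^3e$ gives $\langle v,Mv\rangle_*=o(1)$ and $\Pi_Qv=-(b\Omega^3/z)\Pi_Qe$. So the last term of (17) has average $o(1)$. Together with (16) and Lemma 6, this gives

$$\|v\|_*^2\le|\langle e,v\rangle_*|\le C\|v\mathbf 1_{\mathcal A}\|_*+C\kappa^{1/4}+o(1)\le C\sqrt b\,\|v\|_*+C\kappa^{1/4}+o(1).$$

Letting $\kappa\to0$, we obtain $\limsup\|v\|_*^2\le Cb$. The theorem follows from (16). ∎

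## IV. DISCUSSION AND OUTLOOK

A stable harmonic network, with independent positions and finite-range springs, can damp long waves like a viscous medium. Theorem 1 establishes this for two scalar families and identifies the coefficient. In $d=3$ it is the law proposed in [2]. The mechanism is different, and the exponent is 2 in every $d\ge3$ rather than $d-1$. Theorem 2 shows that, for vector displacements, the geometry alone suffices to violate Rayleigh's law.

The scope of these results is limited in three ways.

- The limit $p\to0$ is taken at fixed density. At high density $D$ is exponentially small. Comparison with the perturbative Rayleigh term then suggests a crossover at exponentially small momentum. We have not proved this crossover, and we make no claim about the X-ray window of real glasses.
- Theorem 1 uses the quadratic zero of $f$. It does not cover the scalar Gaussian springs of [2,6].
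- Theorem 2 is only a lower bound on the width. Larger, nearly singular frameworks might broaden the line further.

Finding the exact exponent of the vector model thus leads to a question in rigidity theory: the distribution of the small singular values of random frameworks.

## APPENDIX A

*The limit (1).* The $j$-th moment in the variable $\omega^2$ converges to the mean of $\overline{e_p(0)}\cdot(M^je_p)(0)$, computed with a particle added at the origin. The same limit is obtained from the waves $e_p\mathbf 1_\Lambda$ in the infinite system. Poisson tails bound it by $(Cj)^j$, so the moments determine the measure and both approximations converge to $S_p$. Degrees grow at most logarithmically with the distance. Finitely supported vectors are therefore analytic for $M$, and they form a core.

*Proof of (4).* Obtain $\tilde M$ by deleting the bonds of every particle whose unit cube contains more than $1/\varepsilon$ particles. For $\operatorname{Im}z\ge\varepsilon^4$, the Combes–Thomas bound gives

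$$|\tilde G_{xy}|\le C\varepsilon^{-4}e^{-c\varepsilon^5|x-y|}.$$

Hence $\overline{e_p(x)}(\tilde Ge_p)(x)$ is bounded by $\varepsilon^{-C}$. Up to a negligible error, it is a function of the particles within distance $\varepsilon^{-6}$ of $x$. This function is the same on all large tori and is $\varepsilon^{-C}$-Lipschitz in $p$.

Next, $G-\tilde G=G(\tilde M-M)\tilde G$. The vector $(\tilde M-M)\tilde Ge_p$ is supported near overcrowded cubes, so its averaged norm is negligible, uniformly in $L$. Comparing $L=\varepsilon^{-L_0}$ with $L\to\infty$, for $L_0>C+6$, gives (4).

*Percolation.* We use two standard facts.

(a) For $\rho>\rho_c$, with probability tending to one as $s\to\infty$, a cube of side $s$ contains exactly one cluster of diameter larger than $s/100$, and every point of the cube is within $s/100$ of it. See [20], or Proposition 2.2 of [16].

(b) Consider a finitely dependent site percolation of density sufficiently close to one, on the lattice or on a large torus. The $*$-connected components of the complement of its infinite (or giant) cluster have diameters with exponential tails. Their outer boundaries are connected, so paths can be rerouted around them [21].

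Section III uses (b) directly. For Section II, take overlapping cubes of side $s$ centred on the grid $(s/4)\mathbb Z^d$. Call a cube open if it satisfies (a) and all its bonds are strong. Choosing first $s$ large and then $f_0$ small makes (b) applicable.

The large clusters of adjacent open cubes intersect. Let $\mathcal G$ be their union over the giant cluster of open cubes. Outside a negligible event, all components in (b) have diameter less than $\ell/10$. Every path of bonds of diameter at least $\ell/2$ then passes through the central part of a cube of the giant cluster, and so meets $\mathcal G$.

It follows that $\mathcal B$ is the strong cluster of $\mathcal G$. The remaining properties of the good event follow from the rerouting in (b) and from Poisson tails.

The same argument gives exponential tails for the diameters of finite clusters in $\mathbb R^d$. Up to negligible errors, a connection to $\mathcal B$ on the torus and a connection to infinity in $\mathbb R^d$ can both be replaced by a connection to distance $2\ell$. This justifies the use of $\theta$ and $q_n$ on the torus.
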